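# An Order Barrier for Finite Elements with Switch Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite Elements with Switch Detection (FESD) is known to retain the order of the underlying Runge–Kutta (RK) method at regular crossings and entries into sliding modes. An optimizer, however, may select any solution of the FESD equations. This paper studies the worst one.

We give a planar problem with a unique solution and a single exit from a sliding mode. For every RK tableau, FESD either has no solution on fine grids or has a continuum of solutions with errors of order $h^2$ in the state and $h$ in the switching time.

Conversely, every FESD solution in a compact set has error $O(h^2)$, whatever the number of switches. This holds for RK methods of order at least two with an invertible matrix and nonnegative weights. Near each point, the system must either cross one surface transversally, or be nondegenerate and one-sided Lipschitz in suitable coordinates. On this class the worst-case order is exactly two.

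Finally, we give an optimal control problem whose discrete global minimizers are at best first-order accurate, for every tableau with nonnegative weights and every even number of control intervals.

## 1 Introduction

We ask how accurately the FESD equations determine the solution of a piecewise smooth differential equation
$$\dot x=f_i(x)\quad\text{if } x\in R_i,\qquad i\in\mathcal J=\{1,\dots,n_f\}. \tag{1}$$
In direct optimal control these equations are the constraints of an optimization problem. If they have several solutions, the optimizer takes the cheapest, which need not be the most accurate. An error estimate for this use must therefore cover all solutions.

**Related work:** FESD was introduced by Nurkanović, Sperl, Albrecht and Diehl [1]. It combines Stewart's reformulation [2, 3] with the variable step sizes of Baumrucker and Biegler [4], and it addresses the failure of time-stepping sensitivities described in [5]. Assuming solvability, [1] proves the full RK order for regular crossings and entries into sliding modes. An analogous theory for step functions is given in [6].

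Exits from sliding modes occur in the main benchmark of [1], but lie outside its convergence theorem. That paper closes with two questions: whether all limit points of FESD solutions are Filippov solutions, and whether a unique Filippov solution implies a unique FESD solution.

Later variants add conditions on the multipliers at detected switches, including exits [7, 8]. The risk of missing an event between nodes is well known and motivates [9]. The error bounds in [1, 6] depend on a regular switching structure and do not give a worst-case order.

**Contributions:**

1. Order two is a barrier for every RK tableau (Theorem 2). The example answers the uniqueness question of [1] negatively. For Radau IIA methods with at least two stages, the loss occurs at every nondegenerate exit from a single surface (Theorem 3).
2. The barrier is sharp. Under the assumptions of Section 4.1, all FESD solutions in a compact set have error $O(h^2)$, uniformly in the initial value (Theorem 13). Grazing, degenerate exits and infinitely many switches are allowed. The assumptions cover all two-region systems that satisfy Filippov's uniqueness condition.
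3. Limit points are Filippov solutions for all systems if and only if the RK weights are nonnegative (Proposition 9). This answers the other question of [1].
4. For nonnegative weights, discrete global minimizers can have errors of order $h$ (Theorem 14). Conditions that act only at detected switches cannot prevent this.

The lower bounds do not exclude that some other FESD solution is more accurate. The upper bound does not assert that a solution exists.

Three ideas come from earlier work. The Lyapunov function in Lemma 12 adapts a construction for polyhedral Skorokhod and play operators [11, 12]. The rates in Section 5 parallel those for discretized semi-infinite programs [10]. The sufficiency part of Proposition 9 is the standard closure argument [13].

**Organization of the paper:** Section 2 states the FESD equations. Section 3 proves the barrier and Section 4 the matching upper bound. Section 5 treats optimal control, and Section 6 summarizes.

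**Notation:** The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. Powers and inequalities of vectors are componentwise. The letter $C$ denotes constants whose value may change.

## 2 Piecewise smooth differential equations and FESD

### 2.1 Stewart's reformulation

Let $f_i$ and $g_i$ be smooth on $\mathbb R^{n_x}$, and let $F=[f_1,\dots,f_{n_f}]$. The region $R_i$ is the set where $g_i$ is strictly the smallest indicator function. Controls are held fixed and suppressed.

To include the Cartesian products of [1, Sect. 2.3], we allow $\mathcal J$ to be partitioned into blocks. We write $i\sim j$ for indices in the same block, and $E$ for the matrix whose columns are the indicator vectors of the blocks. System (1) has one block, so that $E=e$. Define
$$\lambda_i(x)=g_i(x)-\min_{j\sim i}g_j(x),\qquad \mathcal I(x)=\{i:\lambda_i(x)=0\},$$
$$\mathcal P=\{\theta\ge0:E^\top\theta=e\},\qquad \Theta(x)=\{\theta\in\mathcal P:\theta^\top\lambda(x)=0\}.$$
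As in [1], Filippov solutions are the absolutely continuous solutions of
$$\dot x\in F(x)\Theta(x). \tag{2}$$

A *two-region system* has one block and $g=(-\psi,\psi)$. Thus $R_1=\{\psi>0\}$ and $R_2=\{\psi<0\}$. Its normal velocities are $\nu_i=\nabla\psi^\top f_i$.

### 2.2 The FESD discretization

Let $(A,b,c)$ be an $s$-stage tableau with $c=Ae$ and $b^\top e=1$. The multipliers $\lambda$ of [1] are determined by the state, so we eliminate them.

**Definition 1 (FESD solution).** A FESD solution on $[0,T]$ with $N$ elements consists of step sizes $h_n\ge0$ with sum $T$, multipliers $\theta_{n,m}\in\mathcal P$, and states with $x_0=x(0)$ and
$$X_{n,m}=x_n+h_n\sum_k a_{mk}F(X_{n,k})\theta_{n,k},\qquad x_{n+1}=x_n+h_n\sum_m b_mF(X_{n,m})\theta_{n,m}.$$
The *sample points* of element $n$ are $x_n,X_{n,1},\dots,X_{n,s},x_{n+1}$. Two further conditions are imposed.

- *Cross complementarity:* $\theta_{n,m}^\top\lambda(X)=0$ for all $m$ and all sample points $X$ of element $n$.
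- *Step equilibration:* $(h_n-h_{n-1})\eta_n=0$, where
$$\eta_n=\prod_i\big(\sigma^\lambda_{n-1,i}\sigma^\lambda_{n,i}+\sigma^\theta_{n-1,i}\sigma^\theta_{n,i}\big).$$
Here $\sigma^\lambda_n$ is the sum of $\lambda$ over the sample points of element $n$, and $\sigma^\theta_n=\sum_m\theta_{n,m}$.

If $X_{n,s}=x_{n+1}$, as for Radau IIA, this is the system of [1]. For other tableaux we use the boundary multipliers of [1, Sect. 3.2.5] on every element. In [1] they are omitted on the last element, which does not affect Theorem 2.

Write $h=\max h_n$ and $t_n=h_0+\dots+h_{n-1}$. Let $\mathcal I_n$ be the union of the supports of $\theta_{n,1},\dots,\theta_{n,s}$. Cross complementarity says that $\mathcal I_n\subseteq\mathcal I(X)$ at every sample point of element $n$.

If $\mathcal I_n\ne\mathcal I_{n-1}$, an index in their symmetric difference gives a zero factor in $\eta_n$. Hence step equilibration holds whenever the step size changes only where $\mathcal I_n$ changes.

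## 3 The order barrier

### 3.1 A test system

Consider the two-region system with state $x=(\xi,y)$ and
$$\psi=y+\tfrac12\xi^2,\qquad f_1=(1,0),\qquad f_2=(1,2). \tag{3}$$
Its solutions are unique, since $\dot\xi=1$ and $\dot\psi\in\xi+1-\operatorname{sign}\psi$.

The solution starting at $(-1,-\frac12)$ slides on the parabola until $t=1$ and then continues in $R_1$ with $y=0$. This is Example 3(c) of [1], in coordinates in which both fields are constant.

We need two computations. First, suppose an element with $h_n>0$ starts on the parabola. Write its vertical stage velocities $u_m=2\theta_{n,m,2}$ as
$$u=-\xi_ne-h_nw. \tag{4}$$
Substitution gives
$$\psi(X_{n,m})=h_n^2\big(\tfrac12c_m^2-(Aw)_m\big),\qquad \psi(x_{n+1})=h_n^2\big(\tfrac12-b^\top w\big).$$
All sample points therefore lie on the parabola exactly when
$$Aw=\tfrac12c^2,\qquad b^\top w=\tfrac12. \tag{5}$$

Second, let $D=\mathbb Z\cup\bigcup_m(\mathbb Z+c_m)$, and let $\gamma\in(0,1]$ be its smallest positive element. For Radau IIA, $\gamma=c_1$. Take steps of equal length $h$ with the field $f_1$, with one grid point at $(-\delta,-\delta^2/2)$. Every sample point has $\xi=-\delta+rh$ for some $r\in D$, and hence
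$$\psi=\tfrac12rh\,(rh-2\delta)\ge0\qquad\text{if }0\le\delta\le\gamma h/2. \tag{6}$$
The straight line passes through $R_2$, but none of its sample points does.

### 3.2 Leaving a sliding mode

**Theorem 2 (Order barrier).** Apply FESD with any tableau to (3), with $x(0)=(-1,-\frac12)$ and $T=2$.

(a) If (5) has no solution, there is no FESD solution with $h<2$.

(b) If (5) has a solution, then for every sufficiently large $N$ there is a continuous one-parameter family of FESD solutions with $N$ elements and step sizes in $[1/(CN),C/N]$. Each member has exactly one switching time $\hat t$, and
$$1-\hat t\ge\frac{\gamma h}{5},\qquad \|x_N-x(2)\|\ge\frac{\gamma^2h^2}{50}.$$

*Proof.* (a) Consider the first element of positive length. It starts at $x(0)$.

- If $\mathcal I_n=\{1\}$, we need $\psi(x_{n+1})=h_n(-1+h_n/2)\ge0$, so $h_n\ge2$.
- If $\mathcal I_n=\{2\}$, we need $\psi(x_{n+1})=h_n(1+h_n/2)\le0$, which is impossible.
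- If $\mathcal I_n=\{1,2\}$, all sample points lie on the parabola, so (5) is solvable.

(b) Fix a solution $w$ of (5) and set
$$K=\max\{1,\,4(\max_mw_m-1)/\gamma\},\qquad N_2=\lfloor N/(K+1)\rfloor,\qquad N_1=N-N_2.$$
Then $N_1\ge KN_2$. The parameter of the family is
$$\delta\in\Big[\frac{\gamma}{4N_2},\frac{\gamma}{2N_2}\Big].$$

Take $N_1$ elements of length $h_-=(1-\delta)/N_1$ with the velocities (4). On these elements $-1\le\xi_n\le-\delta-h_-$, so
$$u_m\ge\delta-h_-(w_m-1)>\delta-\frac{\gamma}{4N_2}\ge0,\qquad u_m\le1+h_-\max_k|w_k|<2$$
for large $N$. They are valid elements with $\mathcal I_n=\{1,2\}$, and they end at $(-\delta,-\delta^2/2)$.

Continue with $N_2$ elements of length $h_+=(1+\delta)/N_2$ and the field $f_1$. They are valid by (6). The step size changes only at the switch, so step equilibration holds.

We obtain $\hat t=1-\delta$ and $y_N=-\delta^2/2$. For large $N$ we have $h=h_+\le5/(4N_2)$, and therefore $\delta\ge\gamma h/5$. ∎

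The implicit midpoint rule falls under (a). Radau IIA and Gauss methods with $s\ge2$ fall under (b), with $w=c$ and $K=1$. For them all step sizes equal $(2/N)(1+O(1/N))$, so bounding the steps by fixed factors around the nominal size does not remove the family.

In particular, the local isolation of solutions stated in [1, Sect. 4.2] fails at exits. Its proof counts one binding cross complementarity at each active-set change, and at an exit there is none.

### 3.3 General exits

The next theorem shows that the effect does not depend on the special form of (3).

**Theorem 3.** Let $x(\cdot)$ solve a two-region system, with $\psi(x(t))=0$ on $[0,\tau]$ and $\psi(x(t))>0$ on $(\tau,T]$, where $0<\tau<T$. Along this solution assume $\nu_2>0$ on $[0,\tau]$ and $\nu_1<0$ on $[0,\tau)$. At $x_*=x(\tau)$ assume
$$\nu_1=0,\qquad \alpha:=\nabla\nu_1^\top f_1>0.$$
Use Radau IIA with $s\ge2$, and put $\rho=c_1(T-\tau)/4$. For all large $N$ and every $\delta\in[\rho/(2N),\rho/N]$, there is a FESD solution with $2N$ elements that exits at $\tau-\delta$ and satisfies
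$$x_{2N}-x(T)=\frac{\alpha\delta^2}{2\nu_2(x_*)}\,\Phi\,(f_1-f_2)(x_*)+O(N^{-3}). \tag{7}$$
Here $\Phi$ is the derivative at $x_*$ of the time-$(T-\tau)$ flow of $f_1$. The leading term is nonzero.

*Proof.* We use the following result [15, Sect. VII.4]. Let Radau IIA with $s\ge2$ be applied, with a small constant step size and consistent initial data, to a smooth system $\dot x=f(x,z)$, $\psi(x)=0$ with $\nabla\psi^\top f_z$ invertible. Then the RK equations have a solution whose grid and stage errors are $O(h^{s+1})$ in $x$ and $O(h^s)$ in $z$.

Sliding is such a system, with $z=\theta_2=-\nu_1/(\nu_2-\nu_1)$. Along the solution, $\theta_2$ is bounded away from one and positive before $\tau$. Moreover,
$$\theta_2(t)=\frac{\alpha}{\nu_2(x_*)}(\tau-t)+O((\tau-t)^2).$$
Take $N$ equal steps on $[0,\tau-\delta]$. There the exact multiplier is at least $1/(CN)$, and its stage errors are $O(N^{-2})$. Thus these are valid sliding elements.

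Let $\tilde x$ solve $\dot x=f_1(x)$ with $\tilde x(\tau-\delta)=x(\tau-\delta)$. Integrating the difference of the two equations gives
$$\tilde x(\tau)-x_*=\frac{\alpha\delta^2}{2\nu_2(x_*)}(f_1-f_2)(x_*)+O(\delta^3). \tag{8}$$
Consequently,
$$\psi(\tilde x(t))=\tfrac\alpha2\big((t-\tau)^2-\delta^2\big)+O(|t-\tau|^3+\delta^3).$$
For a small fixed $r>0$, this is at least $\alpha(t-\tau)^2/4$ on $[\tau+3\delta,\tau+r]$. On $[\tau+r,T]$, the function $\psi(\tilde x)$ is bounded below by a positive constant.

Take $N$ equal RK steps with $f_1$ on $[\tau-\delta,T]$. The first sample point lies on the surface. All others belong to times $t\ge\tau+3\delta$ and equal $\tilde x(t)+O(N^{-3})$, so they lie in $R_1$. Propagating (8) to time $T$ gives (7). The leading term is nonzero because $\Phi$ is invertible and $\nabla\psi^\top(f_1-f_2)=-\nu_2\ne0$ at $x_*$. ∎

For a terminal cost $L$, these early exits lower the cost if $\nabla L(x(T))^\top\Phi(f_1-f_2)(x_*)<0$. With the opposite sign they raise it, so a given benchmark need not reveal them.

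### 3.4 Undetected sliding modes

Conditions like those in [7, 8] can forbid an early exit. They do not affect *switch-free solutions*, by which we mean RK solutions on the uniform grid whose sample points all lie in one open region. These alone enforce the barrier for estimates that are uniform in the initial value.

**Proposition 4.** Fix any tableau and a uniform grid on $[0,2]$. Let $M\le(s+1)N+1$ be the number of distinct times $t_n$ and $t_n+c_mh$. There is an initial value in $[-\frac54,-\frac34]\times[-\frac14,0]$ for which (3) has a switch-free solution with
$$\|x_N-x(2)\|=\frac1{32M^2}.$$

*Proof.* At most $M-2$ of these times lie in $(\frac34,\frac54)$. This interval therefore contains a subinterval $[t_*-\delta,t_*+\delta]$, with $\delta=1/(4M)$, that contains none of them.

Start at $(-t_*,-\delta^2/2)$ and use $f_1$. At every sample time, $\psi=\frac12((t-t_*)^2-\delta^2)>0$, and $y_N=-\delta^2/2$. The exact solution slides from $\xi=-\delta$ to $\xi=0$, so $y(2)=0$. ∎

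## 4 Convergence theory

We now show that nothing worse than order two occurs on a large class of systems. The proof interprets every FESD solution as a perturbed Filippov solution and then bounds the effect of the perturbation.

### 4.1 Main assumptions

Fix a compact set $\Omega\subset\mathbb R^{n_x}$.

**Assumption 5 (Runge–Kutta method).** The matrix $A$ is invertible, $b\ge0$, and $b^\top c=\frac12$.

This holds for Radau IIA and Lobatto IIIC with $s\ge2$, and for Gauss methods.

Call $\bar x$ a *crossing point* if one block has exactly two active indices $i,j$, every other block has one, and $\nabla(g_i-g_j)(\bar x)^\top v>0$ for all $v\in F(\bar x)\Theta(\bar x)$.

**Assumption 6 (Regularity).** At each $\bar x\in\Omega$ that is not a crossing point, the matrix
$$K_{\mathcal I}=\begin{bmatrix}\nabla g_{\mathcal I}^\top F_{\mathcal I}&E_{\mathcal I}\\E_{\mathcal I}^\top&0\end{bmatrix}$$
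is invertible for every $\mathcal I\subseteq\mathcal I(\bar x)$ that meets all blocks. The subscript selects the indices in $\mathcal I$.

This is the matrix that determines the sliding multipliers in [1, Sect. 2.2.2]. Looking at its left kernel gives
$$\nabla g_{\mathcal I(\bar x)}\,a=0,\quad E_{\mathcal I(\bar x)}^\top a=0\quad\Longrightarrow\quad a=0. \tag{9}$$

**Assumption 7 (One-sided Lipschitz condition).** Near each $\bar x\in\Omega$ that is not a crossing point, there are smooth local coordinates in which
$$(v-v')^\top(x-x')\le C\|x-x'\|^2\qquad\text{for }v\in F(x)\Theta(x),\ v'\in F(x')\Theta(x').$$

**Proposition 8.** Assumptions 6 and 7 hold in the following cases.

(a) The system has two regions, and $\nu_1<0$ or $\nu_2>0$ at each point of $\Omega\cap\{\psi=0\}$. This is Filippov's uniqueness condition [14, §10].

(b) The system has the form $\dot x\in f(x)+\nabla g(x)\Theta(x)$ with smooth $f$, and (9) holds on $\Omega$. This includes $\dot x\in f-\sum_k\operatorname{sign}(\psi_k)\nabla\psi_k$ when the gradients of the vanishing $\psi_k$ are linearly independent.

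*Proof.* (a) Off the surface both assumptions are immediate. At a noncrossing point of the surface we have $\nu_1\nu_2\le0$, and the hypothesis gives $\nu_1<\nu_2$. The matrix $K_{\{1,2\}}$ is invertible exactly when $\nu_1\ne\nu_2$. The matrices for single indices are always invertible.

As coordinates take $\psi$ and $n_x-1$ independent first integrals of $f_2-f_1$. Then $f_2-f_1=(\kappa,0,\dots,0)$ with a smooth $\kappa>0$. Since $(\theta_2-\theta_2')(\psi-\psi')\le0$, Assumption 7 follows.

(b) Distribute $f$ equally among the blocks. A kernel vector $(a,\mu)$ of $K_{\mathcal I}$ satisfies $E_{\mathcal I}^\top a=0$ and $\nabla g_{\mathcal I}^\top\nabla g_{\mathcal I}a+E_{\mathcal I}\mu=0$. Multiplying by $a^\top$ and using (9) gives $a=0$, and then $\mu=0$.

If $i\sim j$ are active at $x$ and $x'$ respectively, then $(g_i-g_j)(x)\le0\le(g_i-g_j)(x')$. Taylor expansion gives $(\nabla g_i(x)-\nabla g_j(x'))^\top(x-x')\le C\|x-x'\|^2$. Taking convex combinations and summing over the blocks gives Assumption 7. ∎

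### 4.2 Limit points

The next result needs none of Assumptions 5–7. A *limit point* is a uniform limit, as $h\to0$, of piecewise linear interpolants of FESD solutions whose sample points stay in a compact set.

**Proposition 9.** For a given tableau, all limit points solve (2) for all systems if and only if $b\ge0$.

*Proof.* Let $b\ge0$ and put $\bar\theta_n=\sum_mb_m\theta_{n,m}$. Cross complementarity gives $\bar\theta_n\in\Theta(x_n)$. The slope of the interpolant on element $n$ is $F(x_n)\bar\theta_n+O(h)$.

Along a subsequence, the step functions with values $\bar\theta_n$ converge weakly* to a $\mathcal P$-valued function $\theta$. The limit point satisfies $\dot x=F(x)\theta$ and $\int_0^T\theta^\top\lambda(x)\,dt=0$. Hence it solves (2).

Now suppose some weight is negative. Take $\psi=y$, $f_1=(0,0)$, $f_2=(1,0)$ and $x(0)=0$. On a uniform grid, use $f_2$ at the stages with $b_m<0$ and $f_1$ at the others. All sample points lie on $y=0$, so this is a FESD solution. Its first component has the constant slope $\sum_{b_m<0}b_m<0$, which (2) does not permit. ∎

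### 4.3 Backward error

**Definition 10.** A Lipschitz curve $z$ is an *$\varepsilon$-solution* if for almost every $t$ there is $\vartheta\in\mathcal P$ such that
$$\|\dot z-F(z)\vartheta\|\le\varepsilon,\qquad \lambda_i(z)\le\varepsilon\ \text{ whenever }\vartheta_i>0.$$

**Lemma 11.** Let Assumptions 5 and 6 hold. There are $C,h_*>0$ such that every FESD solution with sample points in $\Omega$ and $h\le h_*$ satisfies $x_n=z(t_n)$ for some $Ch^2$-solution $z$.

*Proof.* Elements of length zero can be deleted. Fix an element and drop the index $n$ from its stage variables. Put $\bar\theta=\sum_mb_m\theta_m\in\mathcal P$. We first show that
$$\theta_m=\bar\theta+O(h_n). \tag{10}$$

For $i\sim j$ in $\mathcal I_n$, the function $g_i-g_j$ vanishes at $x_n$ and at all $X_m$. Hence
$$0=h_n\sum_ka_{mk}\nabla(g_i-g_j)(x_n)^\top F(x_n)\theta_k+O(h_n^2).$$
Since $A$ is invertible,
$$\nabla(g_i-g_j)(x_n)^\top F(x_n)\theta_k=O(h_n)\qquad\text{for all }k. \tag{11}$$

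Cover $\Omega$ by finitely many neighborhoods of points $\bar x$, on each of which $\mathcal I(x)\subseteq\mathcal I(\bar x)$ and either the crossing inequality or the invertibility in Assumption 6 holds uniformly.

If $x_n$ lies in a crossing neighborhood and $h_*$ is small, (11) forces $\mathcal I_n$ to have one index per block. Then all $\theta_m$ coincide. Otherwise (11) gives
$$K_{\mathcal I_n}(x_n)\,(\theta_{k,\mathcal I_n},\mu_k)=(0,e)+O(h_n)$$
for suitable $\mu_k$. The inverse of this matrix is uniformly bounded, which proves (10).

Let $\bar f=F\bar\theta$. By (10),
$$X_m=x_n+c_mh_n\bar f(x_n)+O(h_n^2),$$
$$F(X_m)\theta_m=\bar f(X_m)+F(x_n)(\theta_m-\bar\theta)+O(h_n^2).$$
The middle term cancels when we sum with the weights $b_m$. Using $b^\top c=\frac12$, we get
$$x_{n+1}=x_n+h_n\bar f(x_n)+\tfrac12h_n^2\,\mathrm D\bar f(x_n)\bar f(x_n)+O(h_n^3).$$

Let $\dot\phi=\bar f(\phi)$ with $\phi(t_n)=x_n$. Then $x_{n+1}-\phi(t_{n+1})=O(h_n^3)$. On the element define
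$$z(t)=\phi(t)+\frac{t-t_n}{h_n}\big(x_{n+1}-\phi(t_{n+1})\big).$$
This curve joins $x_n$ to $x_{n+1}$, and $\dot z-F(z)\bar\theta=O(h_n^2)$.

For $i\in\mathcal I_n$ and $j\sim i$, the function $(g_i-g_j)(z(t))$ is nonpositive at both ends of the element and has a bounded second derivative. It is therefore at most $Ch_n^2$. Maximizing over $j$ gives $\lambda_i(z)\le Ch_n^2$. ∎

### 4.4 Stability

The usual energy estimate for one-sided Lipschitz systems bounds the error of an $\varepsilon$-solution by $O(\sqrt\varepsilon)$. That would give only order one. We need a linear bound.

**Lemma 12.** Let Assumptions 6 and 7 hold, and fix $T$. There are $C,\varepsilon_*>0$ with the following property. If $x:[0,T]\to\Omega$ solves (2), $z$ is an $\varepsilon$-solution, and $\|z(0)-x(0)\|\le\varepsilon\le\varepsilon_*$, then
$$\|z(t)-x(t)\|\le C\varepsilon\qquad\text{on }[0,T].$$

*Proof.* It suffices to prove the estimate while both curves stay in a small neighborhood $U$ of a given $\bar x\in\Omega$. Indeed, finitely many such neighborhoods cover $\Omega$, and the speeds of both curves are bounded near $\Omega$. We can thus split $[0,T]$ into a fixed number of short intervals and apply the local estimate successively, enlarging $\varepsilon$ by a constant factor each time.

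Choose $U$ and $\varepsilon_*$ so that $\lambda_k>\varepsilon_*$ on $U$ for $k\notin\mathcal I(\bar x)$. Neither curve uses these indices. Write $\Delta=z-x$.

**Case I: $\bar x$ is a crossing point.** For small $U$ and $\varepsilon_*$, the function $\chi=g_i-g_j$ increases along both curves at a rate bounded away from zero.

Until one curve reaches $\chi\ge-\varepsilon$, both follow the same smooth field, up to the defect $\varepsilon$. Gronwall's inequality gives $\Delta=O(\varepsilon)$ up to that time. Both curves then have $\chi\ge-C\varepsilon$, so both reach $\chi>\varepsilon$ within time $O(\varepsilon)$. During this time $\Delta$ changes by $O(\varepsilon)$. Afterwards they again follow the same field.

**Case II: $\bar x$ is not a crossing point.** Work in the coordinates of Assumption 7. This changes $\varepsilon$ and distances by bounded factors and preserves (9). For distinct $i\sim j$ in $\mathcal I(\bar x)$, let $d_{ij}(x)$ be the unit vector in the direction of $\nabla(g_j-g_i)(x)$.

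Choose one index of $\mathcal I(\bar x)$ in each block as a reference. By (9), the differences between the other $g_k$, $k\in\mathcal I(\bar x)$, and their references form part of a local coordinate system. We use these auxiliary coordinates in Steps 1 and 2.

*Step 1: jumps are normal.* We claim that
$$f_j(x)-f_i(x)=\kappa\,d_{ij}(x)\ \text{ with }\kappa\ge0,\qquad\text{if } i,j\in\mathcal I(x). \tag{12}$$
First suppose $i,j$ is the only tie for a block minimum at $x$. If $d_{ij}^\top q>0$ and $r>0$ is small, then $i$ is active at $x+rq$ and $j$ is active at $x-rq$. The active indices of the other blocks are unchanged. Letting $r\to0$ in Assumption 7 gives $(f_j-f_i)^\top q\ge0$. This holds for all such $q$, which proves (12) at $x$.

The auxiliary coordinates show that these points are dense among the points where $i$ and $j$ are active. Continuity gives (12) in general.

*Step 2: the error equation.* We argue on the maximal initial time interval on which $\|\Delta\|^2\le\varepsilon$. Let $\theta$ and $\vartheta$ be the multipliers of $x$ and $z$ at a given time. Suppose $\theta_i\vartheta_j>0$ for distinct $i\sim j$. Then
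$$(g_j-g_i)(x)\ge0,\qquad (g_j-g_i)(z)\le\varepsilon.$$
Taylor expansion gives $d_{ij}(x)^\top\Delta\le C_1\varepsilon$ for a constant $C_1$. It also gives $(g_j-g_i)(x)=O(\varepsilon+\|\Delta\|)$.

Take $i$ as the reference of its block and set the auxiliary coordinate $g_j-g_i$ to zero. This moves $x$ by $O(\varepsilon+\|\Delta\|)$ to a point where (12) applies. Since
$$F(x)(\vartheta-\theta)=\sum_{i\sim j}\theta_i\vartheta_j\,(f_j-f_i)(x),$$
we obtain, almost everywhere,
$$\dot\Delta=\sum\beta_{ij}\,d_{ij}(x)+O(\varepsilon+\|\Delta\|), \tag{13}$$
where $\beta_{ij}\ge0$, and $\beta_{ij}>0$ implies $d_{ij}^\top\Delta\le C_1\varepsilon$.

*Step 3: a Lyapunov function.* For a set $S$ of pairs $(i,j)$, let $Q_S(x)$ be the orthogonal projector onto the orthogonal complement of $\operatorname{span}\{d_{ij}(x):(i,j)\in S\}$. Let $r(S)$ be the dimension of this span.

By (9), the linear relations among the gradient differences do not depend on $x\in U$. Hence $r(S)$ is constant and $Q_S$ is smooth. After shrinking $U$, there is $\sigma>0$ such that each $\|Q_Sd_{ij}\|$ is either identically zero or at least $\sigma$. Define
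$$L_0=0,\qquad L_{k+1}^2=L_k^2+\Big(\frac{C_1+L_k+1}{\sigma}\Big)^2,$$
$$V_S=\|Q_S(x)\Delta\|^2+L_{r(S)}^2\varepsilon^2,\qquad V=\max_SV_S.$$
The empty set is allowed, so $\|\Delta\|^2\le V\le\|\Delta\|^2+C\varepsilon^2$.

Let $S$ attain the maximum, put $k=r(S)$, and let $d=d_{ij}$ with $\beta_{ij}>0$. We claim that
$$d^\top Q_S\Delta\le0. \tag{14}$$
Suppose not. Then $Q_Sd\ne0$, so $S'=S\cup\{(i,j)\}$ has rank $k+1$. The inequality $V_S\ge V_{S'}$ reads
$$\frac{(d^\top Q_S\Delta)^2}{\|Q_Sd\|^2}\ge(L_{k+1}^2-L_k^2)\varepsilon^2.$$
Thus $d^\top Q_S\Delta\ge(C_1+L_k+1)\varepsilon$. The inequality $V_S\ge V_\emptyset$ gives $\|\Delta-Q_S\Delta\|\le L_k\varepsilon$. Together these yield $d^\top\Delta\ge(C_1+1)\varepsilon$, which contradicts $\beta_{ij}>0$. This proves (14).

The function $V$ is Lipschitz in time, and almost everywhere $\dot V=\dot V_S$ for a maximizing $S$. By (13) and (14),
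$$\dot V=2(Q_S\Delta)^\top\dot\Delta+\Delta^\top\dot Q_S\Delta\le C\|\Delta\|(\varepsilon+\|\Delta\|)\le C(V+\varepsilon^2).$$
Gronwall's inequality gives $\|\Delta\|^2\le C\varepsilon^2$. For small $\varepsilon_*$ this is strictly less than $\varepsilon$, so the restriction made in Step 2 never becomes active. ∎

### 4.5 The worst-case order

**Theorem 13 (Order two for all solutions).** Let Assumptions 5–7 hold, and fix $T$. There are $C,h_*>0$ with the following property. For every solution $x:[0,T]\to\Omega$ of (2), and every FESD solution with $x_0=x(0)$, sample points in $\Omega$ and $h\le h_*$,
$$\max_n\|x_n-x(t_n)\|\le Ch^2.$$

*Proof.* Apply Lemma 12 to the curve given by Lemma 11. ∎

The constant does not depend on the initial value, the grid or the switching sequence. Step equilibration was not used.

System (3) satisfies Proposition 8(a). By Proposition 4, the exponent two therefore cannot be improved for any tableau. On this system, two-stage Radau IIA with $h=O(1/N)$ already attains the best possible worst-case rate $M^{-2}$ in the number of sample points.

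The following examples show that the order can drop to one outside our assumptions.

**Example 1 (Uniqueness is not enough).** Let $x=(\xi,y,\zeta)$, $x(0)=(-1,-\frac12,0)$, $T=2$, and
$$\psi=y+\tfrac12\xi^2,\qquad f_1=(1,0,0),\qquad f_2=(1,\xi^2-\xi,1).$$
Here $\nu_1=\xi$ and $\nu_2=\xi^2$, so Filippov's condition fails only where $\xi=0$. The solution is unique. It slides with $\theta_2=1/(1-\xi)$ until $t=1$, after which both fields point into $R_1$. Thus $\zeta(2)=\ln2$.

Use Radau IIA with $s\ge2$ on the grid of Theorem 2(b), with $\theta_2=1/(1-\xi)$ at the sliding stages. The vertical stage velocity is $-\xi$, so the first two components are those of that theorem with $w=c$. The third component is a quadrature and equals $\ln2-\ln(1+\delta)+O(h^3)$. The error is at least $\gamma h/5-O(h^2)$.

**Example 2 (A singular RK matrix).** Let $\psi=y$, $f_1=(1,-1,-\xi)$ and $f_2=(1,1,\xi)$. Proposition 8(a) applies, and the solution from the origin is $(t,0,0)$.

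Use the trapezoidal rule on a uniform grid, with $f_1$ at the first stage and $f_2$ at the second. All sample points have $y=0$, so this is a FESD solution. Its third component grows by $h^2/2$ per step, and the final error is $Th/2$.

## 5 FESD in direct optimal control

We now show that an optimizer does select inaccurate solutions. As in [1, Sect. 4.6], the decision variable is the initial value. Both of the following problems use the dynamics (3) on $[0,2]$:
$$\min_{p\in[-1/4,1/4]^2}\ \tfrac14p_1^2-p_2+2y(2),\qquad x(0)=(p_1-1,\,p_2), \tag{15}$$
$$\min_{p_1\in[-1/4,1/4]}\ \tfrac14p_1^2+y(2),\qquad x(0)=\big(p_1-1,\,-\tfrac12(p_1-1)^2\big). \tag{16}$$

In (15) the initial value lies in $R_1$ and $y(2)=\max(p_2,0)$. The reduced cost is the convex function $\frac14p_1^2+|p_2|$. In (16) every trajectory has one nondegenerate exit, and the reduced cost is $\frac14p_1^2$. Each problem has optimal value zero, attained only at the origin.

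We use the multiple shooting discretization of [1, Sect. 5.1], with an even number $N_{\rm ctrl}$ of equal control intervals and $N_{\rm FE}$ elements in each. The nominal step is $\bar h=2/(N_{\rm ctrl}N_{\rm FE})$. Any step size bounds that admit $\bar h$ may be imposed.

**Theorem 14 (First-order barrier for minimizers).** Let $b\ge0$ and $\bar h\le\frac12$.

(a) The discretization of (15) has optimal value at most $-\gamma^2\bar h^2/16$, and every global minimizer satisfies
$$|p_1|\ge\gamma\bar h/2.$$
This remains true after adding any constraints that all switch-free solutions satisfy.

(b) For Radau IIA with $s\ge2$, the same two bounds hold for the FESD discretization of (16).

*Proof.* Consider any feasible point of either discrete problem. We show by induction that $\psi(x_n)\ge0$ at every grid point. This holds initially. If $1\in\mathcal I_n$, cross complementarity gives it for $x_{n+1}$. If $\mathcal I_n=\{2\}$, then
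$$\psi(x_{n+1})-\psi(x_n)=h_n(2+\xi_n+h_n/2)\ge0.$$

The time $t=1$ is a grid point, and $\xi=p_1$ there. Hence $y\ge-\frac12p_1^2$ at that time. Since $b\ge0$, the sequence $y_n$ is nondecreasing. Its final value is thus at least $\max(y_0,-\frac12p_1^2)$. In both problems the discrete cost $\hat J$ therefore satisfies
$$\hat J\ge-\tfrac14p_1^2. \tag{17}$$

Put $\delta=\gamma\bar h/2$ and use the uniform grid. For (15), take $p=(-\delta,-\frac12\delta^2+\omega)$ with small $\omega>0$, and use $f_1$ throughout. By (6) this solution is switch-free. Its cost is $-\frac14\delta^2+\omega$.

For (16), take $p_1=-\delta$. Slide until $t=1$ using (4) with $w=c$. The stage velocities lie in $[\delta,1+\delta]\subset(0,2)$. Then continue with $f_1$, which is valid by (6). The cost is $-\frac14\delta^2$.

In both cases the optimal value is at most $-\frac14\delta^2$. By (17), every global minimizer has $|p_1|\ge\delta$. ∎

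Theorem 13 gives matching upper bounds.

**Corollary 15.** Let Assumptions 5–7 hold. Minimize a Lipschitz function of $x(0)$ and $x(T)$ over a compact set of initial values $p$. Suppose the reduced cost satisfies $J(p)\ge J(p^*)+\kappa\|p-p^*\|^2$ with $\kappa>0$. Impose $h_n\le h_{\max}$, and suppose that all exact trajectories and all feasible sample points lie in $\Omega$.

If $h_{\max}$ is small and the discrete problem is feasible at $p^*$, then every discrete global minimizer $\hat p$, with cost $\hat J$, satisfies
$$|\hat J-J(p^*)|\le Ch_{\max}^2,\qquad \|\hat p-p^*\|\le Ch_{\max}.$$

*Proof.* By Theorem 13, the exact and discrete costs differ by at most $Ch_{\max}^2$ at every feasible point. Hence
$$J(p^*)\le J(\hat p)\le\hat J+Ch_{\max}^2\le J(p^*)+2Ch_{\max}^2.$$
The growth condition gives the second bound. ∎

## 6 Summary

The full-order estimate of [1] extends neither to all FESD solutions at an exit nor uniformly to all initial values. Under Assumptions 5–7, the sharp general orders are two for the state and, in the setting of Corollary 15, two for the optimal value and one for the minimizer.

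The cause is that cross complementarity tests the active set only at sample points. A variant with a uniform order above two must reject some switch-free solutions, for instance by testing the whole element as proposed in [9]. We leave open the best uniform order of such variants, and whether Theorem 13 extends to general junctions of switching surfaces at which the system is not one-sided Lipschitz.

## References

1. A. Nurkanović, M. Sperl, S. Albrecht, M. Diehl. Finite elements with switch detection for direct optimal control of nonsmooth systems. *Numer. Math.* 156, 2024. arXiv:2205.05337.
2. D. E. Stewart. A high accuracy method for solving ODEs with discontinuous right-hand side. *Numer. Math.* 58:299–328, 1990.
3. D. E. Stewart. A numerical method for friction problems with multiple contacts. *ANZIAM J.* 37:288–308, 1996.
4. B. T. Baumrucker, L. T. Biegler. MPEC strategies for optimization of a class of hybrid dynamic systems. *J. Process Control* 19:1248–1256, 2009.
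5. D. E. Stewart, M. Anitescu. Optimal control of systems with discontinuous differential equations. *Numer. Math.* 114:653–695, 2010.
6. A. Nurkanović, A. Pozharskiy, J. Frey, M. Diehl. Finite elements with switch detection for numerical optimal control of nonsmooth dynamical systems with set-valued Heaviside step functions. arXiv:2307.03482, 2023.
7. A. Pozharskiy, A. Nurkanović, M. Diehl. Finite elements with switch detection for numerical optimal control of projected dynamical systems. arXiv:2404.05367, 2024.
8. S. R. Kazi, K. Wang, L. Biegler. On optimal control of hybrid dynamical systems using complementarity constraints. arXiv:2503.03879, 2025.
9. S. C. Buckner, P. Elango. GPU-accelerated continuous-time successive convexification for contact-implicit legged locomotion. arXiv:2604.09993, 2026.
10. G. Still. Discretization in semi-infinite programming: the rate of convergence. *Math. Program.* 91:53–69, 2001.
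11. P. Dupuis, H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.* 35:31–62, 1991.
12. P. Krejčí. Evolution variational inequalities and multidimensional hysteresis operators. In *Nonlinear Differential Equations*, Chapman & Hall/CRC, 1999.
13. A. Dontchev, F. Lempio. Difference methods for differential inclusions: a survey. *SIAM Rev.* 34:263–294, 1992.
14. A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
15. E. Hairer, G. Wanner. *Solving Ordinary Differential Equations II*, 2nd edition. Springer, 1996.
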